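# The Nested Estimator of Rehearsal Learning via Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal learning selects actions that make a desired outcome likely. Du, Wang, Ye and Zhou (2026) estimate its objective by nesting two kernel ridge regressions, and their main theorem bounds the estimation error. Their proof imports two convergence theorems for conditional mean embeddings. We give a short, self-contained proof from one orthogonal projection and the variance of a sum of independent terms. It needs weaker hypotheses and gives a finite-sample bound for all regularization parameters, improving the best rate from $N^{-1/8}$ to $N^{-1/4}$. The original bound follows unless it diverges faster than $N$, and in that case we show that it can be false. We also remove the logarithm from the accompanying bound for the Probit surrogate.

## 1 Introduction

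A model that predicts a bad outcome does not say how to prevent it. Choosing a preventive action is the *avoiding undesired future* (AUF) problem, which rehearsal learning was introduced to solve (Zhou, 2022). Du et al. (2026) treat it non-parametrically. They smooth the probability of success and estimate the result from $N$ observations by nested kernel ridge regression (KRR), with inner and outer regularization parameters $\lambda_h$ and $\lambda_x$. Their main result, Theorem 2, states that the error at a given context and action is $\mathcal O_p(R_N)$, where

$$
R_N=\sqrt{\lambda_x}+\sqrt{\lambda_h}+\frac1{\sqrt{N\lambda_x}}+\frac1{\sqrt{N\lambda_h^3}}. \tag{1}
$$

Most of the work in their proof is done by two cited results on conditional mean embeddings (CMEs): a pointwise rate of Song et al. (2009) and a uniform rate of Grünewälder et al. (2012). Both rest on comparing empirical and population covariance operators. The proof also needs the norm of the fitted inner regression to stay bounded. This requires a further argument, since regularization alone bounds that norm only by $\lambda_h^{-1/2}$.

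Our proof avoids all three steps. The outer stage never looks at the outcomes. Given the covariates, the nested estimator is therefore a single ridge regression, evaluated in a fixed direction. Its weights are the coefficients of an orthogonal projection, so Pythagoras' theorem bounds the variance. The bias is controlled by a distance to a subspace, which we bound by exhibiting one point of that subspace, a Monte Carlo average. These tools are classical, and Appx. A credits them. The contributions are:

1. We prove the main theorem of Du et al. without operator concentration, perturbation of inverses, or any cited convergence result. The whole argument is in Appx. C.3.
2. The same argument gives a bound in expectation, with explicit constants, and the rate $N^{-1/4}$.
3. We give a short proof of their surrogate bound (their Theorem 1), with $\mathcal O(1/\eta)$ in place of $\mathcal O(\sqrt{\ln\eta}/\eta)$.

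## 2 Background

This section recalls the setting of Du et al. (2026).

### 2.1 The AUF objective

Let $X$ be the context, $U$ the pre-alteration covariates, $A$ the action and $Y\in\mathbb R^{d_y}$ the outcome. Write $H=(X,U,A)$. The data $(h_i,y_i)=(x_i,u_i,a_i,y_i)$, $i\le N$, are independent copies of $(H,Y)$. The desired region and its Probit surrogate are

$$
\mathcal S=\{y: m_k^\top y\le b_k,\ k=1,\dots,l\},\qquad w_\eta(y)=\prod_{k=1}^l\Phi\big(\eta(b_k-m_k^\top y)\big),
$$

where $m_k\neq0$ and $\Phi$ is the standard normal distribution function.

The model takes $U$ to be sufficient for adjustment (Pearl, 2009). That is, setting $A$ to $a$ in context $x$ gives $Y$ the law $P(\cdot\mid x,\mathring a)=\int P(\cdot\mid x,u,a)\,P(du\mid x)$. The objective is the mean of $w_\eta$ under this law:

$$
J_\eta(a;x)=\mathbb E[\psi(x,U,a)\mid X=x],\qquad \psi(h)=\mathbb E[w_\eta(Y)\mid H=h].
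$$

### 2.2 The nested estimator

Each variable $v$ has a measurable kernel $k_v$ with separable reproducing kernel Hilbert space (RKHS) $\mathcal H_v$ and Gram matrix $K_{vv}$.

**Assumption 1 (Kernels).** We have $k_h=k_xk_uk_a$, and each of the three factors is at most $1$ on the diagonal.

Bounded kernels can always be normalized in this way, at the cost of multiplying $\lambda_h$ and $\lambda_x$ by constants.

Let $\mathbf w=(w_\eta(y_i))_i$, $\mathbf k_h(h)=(k_h(h_i,h))_i$ and $\mathbf k_x(x)=(k_x(x_i,x))_i$. The two stages are

$$
\hat\psi(h)=\mathbf w^\top(K_{hh}+N\lambda_hI)^{-1}\mathbf k_h(h),\qquad \gamma=(K_{xx}+N\lambda_xI)^{-1}\mathbf k_x(x).
$$

The nested estimator and its error are

$$
\hat J_\eta(a;x)=\sum_{j=1}^N\gamma_j\hat\psi(x,u_j,a),\qquad \Delta_{\rm est}=|\hat J_\eta(a;x)-J_\eta(a;x)|.
$$

Both stages use the same sample.

## 3 Our approach

We first make the hypotheses explicit, then rewrite the estimator as one regression, and finally state the bounds.

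### 3.1 Formulation of the hypotheses

Theorem 2 of Du et al. displays only the hypothesis $\|w_\eta\|_{\mathcal H_y}\le C_w$. Its other hypotheses enter through the two imported results. Some are indispensable, since otherwise the data need not constrain $J_\eta$ at an unobserved action.

Write $C_{VV}f=\mathbb E[f(V)k_v(V,\cdot)]$ and $C_{YH}f=\mathbb E[f(H)k_y(Y,\cdot)]$. The imported results invert $C_{HH}$ and $C_{XX}$, which are thus taken to be injective. They require the following.

- **(H1)** $\mathbb E[f(Y)\mid H=\cdot]\in\mathcal H_h$ for all $f\in\mathcal H_y$, and $C_{YH}C_{HH}^{-3/2}$ is Hilbert–Schmidt (Grünewälder et al., 2012, Lemma 2.1 and footnote 2).
- **(H2)** $\mathbb E[q(U)\mid X=\cdot]\in\mathcal H_x$ for all $q\in\mathcal H_u$, and the range of $C_{XX}$ contains either $k_x(x,\cdot)$ or all these conditional expectations.

The first alternative in (H2) is the range condition in the framework of Song et al. (2009); see Klebanov et al. (2020, Sec. 1). The second follows the wording of Du et al., who place the embedding in the range. We cover both, using a condition that involves no covariance operator.

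**Definition 1 (Regular function).** A function $f\in\mathcal H_v$ is *$B$-regular* if $f=\mathbb E[s(V)k_v(V,\cdot)]$ for some real function $s$ with $\mathbb E\,s(V)^2\le B^2$.

Under Assumption 1, such a function has norm at most $B$.

**Assumption 2 (Regularity).** At the given $x$ and $a$, there is $B\ge1$ such that:

1. $\psi$ is $B$-regular;
2. $Tq=\mathbb E[q(U)\mid X=\cdot]$ defines an operator $T:\mathcal H_u\to\mathcal H_x$ of norm at most $B$;
3. at least one of $k_x(x,\cdot)$ and $F=\mathbb E[\psi(x,U,a)\mid X=\cdot]$ is $B$-regular.

**Proposition 1.** *Under Assumption 1, conditions (H1), (H2) and $\|w_\eta\|_{\mathcal H_y}\le C_w$ imply Assumption 2 for some finite $B$.*

### 3.2 The nested estimator as a single KRR

For a kernel $k$, points $v_1,\dots,v_N$ with Gram matrix $K$, and $\lambda>0$, define the *ridge weights* of an RKHS element $g$ by

$$
\beta(g)=(K+N\lambda I)^{-1}\big(g(v_i)\big)_{i\le N}.
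$$

We write $\beta^h$ and $\beta^x$ for the two stages. Then $\gamma=\beta^x(k_x(x,\cdot))$, and by linearity

$$
\hat J_\eta(a;x)=\sum_i\beta^h_i(\hat g)\,w_\eta(y_i),\qquad \hat g=\sum_j\gamma_j\,k_h\big((x,u_j,a),\cdot\big). \tag{2}
$$

The direction $\hat g$ depends on the sample only through $h_1,\dots,h_N$. This is why sharing the sample between the stages causes no difficulty.

### 3.3 Theoretical analysis

We number the theorems as Du et al. do, beginning with the surrogate.

**Theorem 1.** *Let $Y\sim P(\cdot\mid x,\mathring a)$. Suppose that either (i) $\mathcal S$ is nonempty and bounded and $Y$ has a bounded density, or (ii) each $m_k^\top Y$ has a bounded density. Then*

$$
\big|\mathbb P(Y\in\mathcal S)-J_\eta(a;x)\big|=\mathcal O(1/\eta).
$$

Case (i) is the setting of the original proof, whose constant depends on the surface area of $\mathcal S$. Case (ii) allows unbounded regions. The main result follows.

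**Theorem 2.** *Under Assumptions 1 and 2, for all $N\ge1$ and all $\lambda_h,\lambda_x>0$,*

$$
\mathbb E\,\Delta_{\rm est}\le 2B^3\left(\sqrt{\lambda_x}+\sqrt{\lambda_h}+\frac1{\sqrt{N\lambda_x}}+\frac1{\sqrt{N\lambda_h}}+\frac1{N\sqrt{\lambda_x\lambda_h}}\right). \tag{3}
$$

*In particular, $\Delta_{\rm est}=\mathcal O_p(R_N)$ along every sequence of parameters with $R_N=\mathcal O(N)$.*

With Proposition 1, this proves the main theorem of Du et al. The objective lies in $[0,1]$, so the proviso $R_N=\mathcal O(N)$ excludes no case in which (1) is informative. Some proviso is necessary, as Proposition 2 in Appx. B shows.

The bound (3) is also stronger. Taking $\lambda_h=\lambda_x=N^{-1/2}$ gives $\mathbb E\Delta_{\rm est}\le10B^3N^{-1/4}$, whereas $R_N\ge N^{-1/8}$ for all parameters. For consistency, the requirement $N\lambda_h^3\to\infty$ weakens to $N\lambda_h\to\infty$.

## 4 Conclusion

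The error bound for the nested AUF estimator does not need the convergence theory of CMEs. Conditioning on the covariates reduces the estimator to one ridge regression, and one projection controls both its bias and its variance. The resulting bound is non-asymptotic and has a faster rate. Like the original, it concerns a fixed context and action. We make no claim of uniformity or of optimality.

## A Related work

**Nested kernel estimators.** The problem and the bound (1) are due to Du et al. (2026). Their estimator is the heterogeneous response estimator of Singh et al. (2024), applied to the response $w_\eta(Y)$. Singh et al. prove uniform rates under smoothness and spectral decay assumptions, using Hilbert–Schmidt rates for the conditional expectation operator. Our proof estimates no operator.

**Ridge regression.** Mourtada and Rosasco (2022) avoid matrix concentration through exchangeability, the Sherman–Morrison identity and operator convexity. They bound the prediction risk of one regression, which does not control its error at a fixed point. The closest one-stage analysis is that of Tuo and Zou (2024). They express the bias and variance of a linear functional of KRR through a noiseless ridge problem, and use smoothness of both the target and the functional. Their rates are for Sobolev spaces and require a uniform comparison of empirical and population norms. Here the three-line Lemma 2 takes the place of that comparison.

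**Projections and Monte Carlo weights.** The lemmas of Appx. C.3 are forms of known ideas.

- Viewing KRR as interpolation in an enlarged space is standard, and $d(k(v,\cdot))^2$ below is a Gaussian process posterior variance (Kanagawa et al., 2025).
- Bounding an error by a product of two residuals is the orthogonality argument behind improved rates in kernel interpolation (Schaback, 1999).
- Definition 1 is a standard source condition. The calculation in Lemma 2 is Maurey's sampling argument, and appears in Bach (2017, Secs. 2.4 and 3.1).
- Reading ridge estimators as optimal weights, and comparing these with oracle weights, is familiar from covariate balancing (Hirshberg et al., 2019; Hirshberg and Wager, 2021).

Our contribution is the observation that, combined through (2), these facts suffice for the whole nested theorem.

## B Discussion

**Very small regularization.** Du et al. state their theorem without restricting $\lambda_h$ and $\lambda_x$. If sequences along which $R_N$ diverges arbitrarily fast are admitted, that statement is false.

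**Proposition 2.** *There is a model with bounded kernels and $k_h=k_xk_uk_a$ that satisfies (H1), both alternatives of (H2), and $w_\eta\in\mathcal H_y$, in which $\Delta_{\rm est}/R_N$ is unbounded in probability for some sequence of parameters.*

**Unbounded regions.** In Theorem 1, a bounded joint density does not suffice when $\mathcal S$ is unbounded, even for the original rate. Let $Y$ be uniform on $\{0<y_1<1,\ 0<y_2<1/(2\sqrt{y_1})\}$ and let $\mathcal S=\{y_1\le0\}$. For $\eta\ge1$ the gap is at least $\Phi(-1)\,\mathbb P(Y_1\le1/\eta)=\Phi(-1)/\sqrt\eta$.

**Scope of the hypotheses.** Theorem 2 uses $w_\eta$ only through $\psi$ and the bound $|w_\eta|\le1$. It needs no outcome kernel, and it applies to the hard indicator whenever the corresponding $\psi$ satisfies Assumption 2. That assumption remains restrictive for Gaussian kernels, as are (H1) and (H2); see Klebanov et al. (2020).

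## C Proofs

### C.1 Proof of Proposition 1

Every element of the range of $C=C_{VV}$ is regular, by the definition of $C$. The same holds for $C^{1/2}f$. To see this, let $(e_j)$ be an orthonormal eigenbasis of the trace-class operator $C$, with eigenvalues $\tau_j>0$. The functions $e_j/\sqrt{\tau_j}$ are orthonormal in $L^2(P_V)$. Hence $s=\sum_j\langle f,e_j\rangle e_j/\sqrt{\tau_j}$ has $L^2$ norm $\|f\|$, and $\mathbb E[s(V)k_v(V,\cdot)]=C^{1/2}f$.

By (H1), $\psi\in\mathcal H_h$ and $C_{YH}=LC_{HH}^{3/2}$ with $L$ bounded. The tower property gives

$$
C_{HH}\psi=C_{YH}^*w_\eta=C_{HH}^{3/2}L^*w_\eta .
$$

So $\psi=C_{HH}^{1/2}L^*w_\eta$, which is $\|L\|C_w$-regular. This is item 1.

If $q_n\to q$ in $\mathcal H_u$, then $q_n\to q$ uniformly, so $Tq_n\to Tq$ pointwise. Thus $T$ has closed graph and is bounded. This is item 2.

Since $k_h$ is a product kernel, $\psi(x,\cdot,a)\in\mathcal H_u$. By (H2), either $k_x(x,\cdot)$ or $F$ then lies in the range of $C_{XX}$. This is item 3. ∎

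### C.2 Proof of Theorem 1

Put $\ell_k(y)=b_k-m_k^\top y$. On $\mathcal S$ we have $1-w_\eta\le\sum_k\Phi(-\eta\ell_k)$. Off $\mathcal S$ we have $w_\eta\le\Phi(\eta\min_k\ell_k)$. Therefore

$$
|\mathbb I_{\mathcal S}-w_\eta|\le\sum_k\Phi(-\eta|\ell_k|).
$$

If $\ell_k(Y)$ has density at most $M$, the $k$-th term has mean at most

$$
M\int_{\mathbb R}\Phi(-\eta|t|)\,dt=\frac{M\sqrt{2/\pi}}{\eta}.
$$

This settles case (ii).

In case (i), the set $\mathcal S'=\{\min_k\ell_k\ge-1\}$ has the same recession cone as $\mathcal S$, so it is bounded. Under the law of $Y$ restricted to $\mathcal S'$, each $\ell_k$ has a bounded density by Fubini's theorem, and the same calculation applies. Off $\mathcal S'$ the error is at most $\Phi(-\eta)=\mathcal O(1/\eta)$. ∎

### C.3 Proof of Theorem 2

In the three lemmas, $v_1,\dots,v_N$ are i.i.d., $k$ is a kernel with $k(v,v)\le1$ and RKHS $\mathcal H$, and $\phi_i=k(v_i,\cdot)$. For $g\in\mathcal H$, put

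$$
\tilde g=\sum_i\beta_i(g)\phi_i,\qquad d(g)^2=\min_{c\in\mathbb R^N}\Big\{\Big\|g-\sum_ic_i\phi_i\Big\|^2+N\lambda|c|^2\Big\}.
$$

**Lemma 1.** *For all $f,g\in\mathcal H$,*

$$
d(g)^2+\|\tilde g\|^2+N\lambda|\beta(g)|^2=\|g\|^2,\qquad |\langle f,g-\tilde g\rangle|\le d(f)\,d(g).
$$

*Proof.* In $\mathcal H\oplus\mathbb R^N$, consider the vectors $(\phi_i,\sqrt{N\lambda}\,\mathbf e_i)$. Their Gram matrix is $K+N\lambda I$, and their inner products with $(g,0)$ are $g(v_i)$. So the projection of $(g,0)$ onto their span is $(\tilde g,\sqrt{N\lambda}\,\beta(g))$, and the residual $r_g$ has norm $d(g)$. The first claim is Pythagoras' theorem. The second follows from $\langle f,g-\tilde g\rangle=\langle(f,0),r_g\rangle=\langle r_f,r_g\rangle$. ∎

**Lemma 2.** *If $f$ is $B$-regular, then $\mathbb E\,d(f)^2\le B^2(\lambda+1/N)$.*

*Proof.* Take $c_i=s(v_i)/N$. Then $\sum_ic_i\phi_i$ is an average of $N$ independent vectors with mean $f$ and second moment at most $B^2$. Its mean squared distance from $f$ is therefore at most $B^2/N$. Also $\mathbb E\,N\lambda|c|^2\le\lambda B^2$. ∎

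**Lemma 3.** *Let $(v_i,z_i)$ be i.i.d., with $|z_i|\le\sigma$ and $\mathbb E[z_i\mid v_i]=f(v_i)$ for some $f\in\mathcal H$. If $g\in\mathcal H$ depends only on $v_1,\dots,v_N$, then*

$$
\mathbb E\Big[\Big(\sum_i\beta_i(g)z_i-\langle f,g\rangle\Big)^2\,\Big|\,v_1,\dots,v_N\Big]\le d(f)^2d(g)^2+\frac{\sigma^2\|g\|^2}{N\lambda}.
$$

*Proof.* Given the $v_i$, the weights are fixed and the $z_i$ are independent. The error has mean $\langle f,\tilde g-g\rangle$ and variance at most $\sigma^2|\beta(g)|^2$. Lemma 1 bounds both. ∎

*Proof of Theorem 2.* Write $d_x,d_h$ for the distance $d$ in the two stages. Put $t_x=(N\lambda_x)^{-1/2}$, $t_h=(N\lambda_h)^{-1/2}$ and $\kappa=k_x(x,\cdot)$. In either stage $2\sqrt\lambda\,t\ge1/N$, so

$$
\lambda+1/N+t^2\le(\sqrt\lambda+t)^2. \tag{4}
$$

Split the error as

$$
\hat J_\eta-J_\eta=\underbrace{\langle\psi,\hat g\rangle-J_\eta}_{\text{Term I}}+\underbrace{\hat J_\eta-\langle\psi,\hat g\rangle}_{\text{Term II}}.
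$$

**Term I (outer error).** Since $\psi$ is $B$-regular, its section

$$
q=\psi(x,\cdot,a)=\mathbb E\big[s(H)\,k_x(X,x)\,k_a(A,a)\,k_u(U,\cdot)\big]
$$

has norm at most $B$ in $\mathcal H_u$. Thus $|q|\le B$, and $F=Tq$ has norm at most $B^2$. Term I equals $\sum_j\beta^x_j(\kappa)q(u_j)-\langle F,\kappa\rangle$, so Lemma 3 applies with $\sigma=B$.

Lemma 2 applies to one of $d_x(F)$ and $d_x(\kappa)$. The other is at most $B^2$, by Lemma 1. With (4), this gives

$$
\mathbb E|\text{Term I}|\le\big(B^6(\lambda_x+1/N)+B^2t_x^2\big)^{1/2}\le B^3(\sqrt{\lambda_x}+t_x). \tag{5}
$$

**Term II (inner error).** By (2), Lemma 3 applies with $g=\hat g$, $f=\psi$ and $\sigma=1$. Since $d_h(\hat g)\le\|\hat g\|$,

$$
\mathbb E\big[|\text{Term II}|\,\big|\,h_1,\dots,h_N\big]\le\|\hat g\|\,D,\qquad D=\big(d_h(\psi)^2+t_h^2\big)^{1/2}.
$$

Lemma 1 gives $D\le B+t_h$. Lemma 2 and (4) give $\mathbb ED\le B(\sqrt{\lambda_h}+t_h)$.

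It remains to bound $\|\hat g\|$. Write $k_u(u_j,\cdot)=T^*k_x(x_j,\cdot)+\xi_j$, where the first summand is the conditional mean given $x_j$. Given $x_1,\dots,x_N$, the $\xi_j$ are independent and centered, with second moment at most $1$. So $\zeta=\sum_j\gamma_j\xi_j$ satisfies $\mathbb E\|\zeta\|^2\le\mathbb E|\gamma|^2\le t_x^2$, by Lemma 1. The same lemma gives $\|\tilde\kappa\|\le1$. By Assumption 1,

$$
\|\hat g\|\le\Big\|\sum_j\gamma_jk_u(u_j,\cdot)\Big\|=\|T^*\tilde\kappa+\zeta\|\le B+\|\zeta\|.
$$

Consequently,

$$
\mathbb E|\text{Term II}|\le B\,\mathbb ED+(B+t_h)\,\mathbb E\|\zeta\|\le B^2(\sqrt{\lambda_h}+t_h)+(B+t_h)\,t_x. \tag{6}
$$

**Total bound.** Adding (5) and (6) proves (3). To compare it with (1), note that $t_h\le\sqrt{\lambda_h}$ if $\lambda_h\ge1$, and $t_h\le(N\lambda_h^3)^{-1/2}$ otherwise. So $t_h\le R_N$. Also $t_x\le R_N$ and $t_h^3=N^{-1}(N\lambda_h^3)^{-1/2}\le R_N/N$. Hence

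$$
\mathbb E\Delta_{\rm est}\le2B^3R_N\big(2+(R_N/N)^{1/3}\big),
$$

and Markov's inequality gives the last assertion. ∎

When $U$ is absent, Du et al. omit the outer stage. Then $\hat g=k_h((x,a),\cdot)$ has norm at most $1$ and Term I vanishes, so the same bound holds.

### C.4 Proof of Proposition 2

This example is not used in the proof of Theorem 2.

**The model.** Let $(f_n)_{n\ge1}$ be an orthonormal basis of $\ell^2$ and let $\epsilon_n=2^{-3^n}$. Let $X$ take each of the values $\pm f_n,\pm\epsilon_nf_n$ with probability $2^{-n-2}$. The query is $x=\sum_n4^{-n}f_n$, and $k_x(x',x'')=1+\langle x',x''\rangle$. These countably many contexts may be relabelled by integers.

Let $U$ be a fair bit, and let $Y$ be uniform on two points at which $w_\eta$ differs by $\delta>0$. Take $X,U,Y$ independent, $k_u$ and $k_y$ Kronecker deltas, $A$ constant and $k_a=1$.

All conditional expectations in (H1) and (H2) are constant. Constants are eigenfunctions of the injective operators $C_{HH}$ and $C_{XX}$. This gives (H1) and the second alternative of (H2). Each $\langle f_n,\cdot\rangle$ is an eigenfunction of $C_{XX}$ with eigenvalue at least $2^{-n-1}$, so $k_x(x,\cdot)$ lies in the range as well.

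**The parameters.** For $N=2^m$, put $\epsilon=\epsilon_m$, $N\lambda_h=\epsilon^2$ and $N\lambda_x=\epsilon_{m+1}^2=\epsilon^6$. Then $R_N=\mathcal O(N\epsilon^{-3})$. Let $\mathcal E$ be the event that:

- $\pm f_m$ and $\pm f_{m+1}$ are not sampled;
- $\pm\epsilon_mf_m$ are sampled once each, at indices $i,i'$, with $u_i=u_{i'}=1$ and $y_i\ne y_{i'}$;
- $\pm\epsilon_{m+1}f_{m+1}$ are sampled once each, at indices $j,j'$, with $u_j\ne u_{j'}$.

Each of these eight contexts has probability $1/(4N)$ or $1/(8N)$, so $\mathbb P(\mathcal E)$ tends to a positive limit.

**The error.** On $\mathcal E$, the vector $\mathbf e_j-\mathbf e_{j'}$ is an eigenvector of $K_{xx}$ with eigenvalue $2\epsilon^6$. Likewise, $\mathbf e_i-\mathbf e_{i'}$ is an eigenvector of $K_{hh}$ with eigenvalue $2\epsilon^2$. Writing $p=\sum_r\gamma_ru_r$, we obtain

$$
|\gamma_j-\gamma_{j'}|=\frac1{6N^2\epsilon^3},\qquad |\beta^h_i(\hat g)-\beta^h_{i'}(\hat g)|=\frac{2|p|}{3N^2\epsilon}.
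$$

Swapping $u_j$ and $u_{j'}$ preserves the law of the sample given $\mathcal E$, and moves $p$ by $|\gamma_j-\gamma_{j'}|$. So $|p|\ge1/(12N^2\epsilon^3)$ with conditional probability at least $1/2$.

Swapping $y_i$ and $y_{i'}$ also preserves that law. It leaves $p$ unchanged and moves $\hat J_\eta$ by $\delta\,|\beta^h_i(\hat g)-\beta^h_{i'}(\hat g)|$. Hence $\Delta_{\rm est}\ge\delta/(36N^4\epsilon^4)$ with probability at least $\mathbb P(\mathcal E)/4$. On this event, $\Delta_{\rm est}/R_N$ is at least a constant multiple of $N^{-5}\epsilon^{-1}=2^{3^m-5m}$, which tends to infinity. ∎
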